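\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\oP}{o_{\mathbb{P}}(1)}

\title{Over-Correction by Gradient-Free Stein Importance Sampling with High-Dimensional Gaussian Proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-free Stein importance sampling re-weights $n$ samples from a proposal $q$ to approximate a target $p$ on $\R^d$.
For standard Gaussian $q$, the case studied here, it is known to be consistent in fixed dimension when $p/q$ is continuous and bounded.
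This paper determines how that guarantee breaks down as $d$ grows.
Suppose that $n=d^\kappa$ with $\kappa$ not an integer, and that $p/q$ is a fixed, continuous, bounded and non-constant function of finitely many coordinates.
Then the method is inconsistent for all Gaussian scale mixture kernels simultaneously, so no choice of bandwidth helps.
If $p$ and $q$ also share their moments of order below $\kappa$, it returns the \emph{squared} importance weights.
For a fixed inverse multi-quadric kernel we find the exact limit between critical exponents, and show that the limiting worst-case error, over bounded Lipschitz ratios and integrands, is of order $1/(1+\kappa)$.
For each fixed kernel in the class, an explicit target with $1/2\le p/q\le 3/2$ requires exponentially many samples, whereas self-normalised importance sampling requires a number independent of $d$.
A change of normalisation removes these biases.
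\end{abstract}

\section{Introduction}
\label{sec: intro}

Stein importance sampling assigns weights to a sample by minimising a kernel Stein discrepancy \citep{liu2017,hodgkinson2020,riabiz2022,wang2023}; see \citet{liu2026} for a recent account.
Its standard form needs the gradient of the target density $p$.
Using a Stein operator due to \citet{han2018}, \citet{fisher2022} gave a version that needs only values of $p$, together with the gradient of the density $q$ from which the sample is drawn.
Their Theorem 3 proves consistency in fixed dimension, for a class of $q$ that includes the Gaussians, when $p$ is continuous and $\inf q/p>0$.
Their recommended defaults are a Gaussian $q$, standardised coordinates and an inverse multi-quadric kernel.
With these, the method outperformed self-normalised importance sampling on an eight-dimensional posterior.

The condition $\inf q/p>0$ says that the classical importance weights are bounded.
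Self-normalised importance sampling then integrates bounded functions with error $O(n^{-1/2})$, with a constant that involves the bound but not the dimension \citep{agapiou2017}.
It is natural to ask whether the Stein weights, which are optimised over a set containing the classical ones, have any comparable guarantee.
\citet{fisher2022} observed empirically that their discrepancy is slow to detect convergence in high dimension, but this does not say what its minimiser does.

We show that the minimiser has a systematic bias, which comes from the factor $q/p$ in the gradient-free operator.
The discrepancy can be lowered by moving weight to points where this factor is small, and in high dimension the kernel resists such a move only through low-order moments.
The remaining part of the importance correction is therefore applied twice.
For standard Gaussian $q$ and $d\to\infty$ we prove the following.
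\begin{itemize}
\item Let $n=d^{\kappa+o(1)}$ with $\kappa$ not an integer, and let $p/q$ be a fixed square-integrable function of finitely many coordinates. Unless $p/q$ is a polynomial of degree below $\kappa$, the bias stays away from zero, uniformly over Gaussian scale mixture kernels (\Cref{thm: all kernels}).
\item For a fixed inverse multi-quadric kernel, and such ratios with a finite fourth moment, the limit is identified between consecutive critical exponents (\Cref{thm: limit}). If the ratio is continuous, bounded and non-constant, a subexponential sample size gives consistency exactly when it is super-polynomial (\Cref{thm: criterion}).
\item Over bounded Lipschitz ratios and integrands, that kernel has limiting worst-case error of order $1/(1+\kappa)$, so accuracy $\varepsilon$ calls for $n=d^{\Theta(1/\varepsilon)}$. For non-integer $\kappa$, even an oracle choice of kernel from the class cannot improve the order (\Cref{thm: rate}).
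\item For each fixed kernel in the class, an explicit target with $1/2\le p/q\le3/2$ defeats the method until $n$ is exponential in $d$ (\Cref{thm: exponential}).
\end{itemize}

\paragraph{Outline}
\Cref{sec: methods} recalls the algorithm and describes its high-dimensional limit.
\Cref{sec: implementation} draws the consequences for the choice of sample size and kernel, and gives a remedy.
Two examples follow in \Cref{sec: applications}, and \Cref{sec: conclusion} discusses what remains open.
The proofs are collected in \Cref{sec: proofs}.

\section{Methods}
\label{sec: methods}

We first define the algorithm (\Cref{subsec: gfsis}) and then state the two limit theorems (\Cref{subsec: theory}).
Throughout, $q=\mathcal N(0,I_d)$, the points $x_1,\dots,x_n$ are independent samples from $q$, and $p$ is a positive probability density with ratio $r:=p/q\in L^2(q)$.

\paragraph{Analytic Notation}
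The coordinates of $x\in\R^d$ are $x^{(1)},\dots,x^{(d)}$.
We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm.
The inner product and norm of $L^2(q)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.
The orthogonal projection of $L^2(q)$ onto the \emph{mean-zero} polynomials of degree at most $m$ is $\Pi_m$, so $\Pi_0=0$.

\paragraph{Probabilistic Notation}
For $u,v\in\R^n$ let $\langle u,v\rangle_n:=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$.
Where a vector is expected, a function $f$ stands for $(f(x_i))_{i\le n}$.
We write $\pi(f):=\int f\dd\pi$.
Limits are taken as $d\to\infty$ with $n=n(d)\to\infty$, possibly along a subsequence of dimensions, and $\oP$ denotes a term that tends to zero in probability.

\subsection{Gradient-Free Stein Importance Sampling}
\label{subsec: gfsis}

\begin{definition}[Kernel Class]
Let $\mathcal K$ be the set of Gaussian scale mixtures
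\[
k(x,y)=\int e^{-t|x-y|^2}\dd\mu(t),
\]
where $\mu$ is a probability distribution on $(0,\infty)$ with finite mean.
A kernel is \emph{fixed} if $\mu$ depends neither on $d$ nor on the sample.
\end{definition}

\noindent
By \citet{schoenberg1938}, $\mathcal K$ contains, up to scaling and an additive constant, every non-constant twice differentiable radial kernel that is positive definite in all dimensions.
Taking $\dd\mu\propto t^{\beta-1}e^{-\sigma^2t}\dd t$ gives the inverse multi-quadric kernel
\begin{equation}
k(x,y)=(1+|x-y|^2/\sigma^2)^{-\beta},\qquad \sigma>0,\ \beta\in(0,1). \label{eq: imq}
\end{equation}
Since $\nabla\log q(x)=-x$, the Stein kernel associated with $k$ and $q$ is
\[
k_q(x,y)=\nabla_x\cdot\nabla_yk(x,y)-y\cdot\nabla_xk(x,y)-x\cdot\nabla_yk(x,y)+(x\cdot y)\,k(x,y).
\]

\begin{definition}[Gradient-Free Stein Importance Sampling; \citealp{fisher2022}]
Let
\[
\mathrm D_{p,q}(\pi)^2:=\iint\frac{k_q(x,y)}{r(x)r(y)}\dd\pi(x)\dd\pi(y).
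\]
The output of the algorithm is $\pi_n:=\sum_iw_i^*\delta(x_i)$, where $w^*$ minimises $\mathrm D_{p,q}(\sum_iw_i\delta(x_i))$ over probability vectors $w$.
\end{definition}

\noindent
It is convenient to express weights relative to the classical ones.
For non-zero $v\in[0,\infty)^n$, put
\[
w[v]_i:=\frac{r(x_i)v_i}{\sum_jr(x_j)v_j}.
\]
Thus $w[1]$ is self-normalised importance sampling, and $w[r]$ is the vector of normalised squared importance weights.
With $K:=(k_q(x_i,x_j))_{i,j\le n}$, we have $w^*=w[v]$ exactly when
\begin{equation}
v\in\argmin_{u\in[0,\infty)^n\setminus\{0\}}\ \frac{u^\top Ku}{\langle u,r\rangle_n^2}. \label{eq: quotient}
\end{equation}

\subsection{Over-Correction in High Dimension}
\label{subsec: theory}

If $K$ were a multiple of the identity, Cauchy--Schwarz would give $v\propto r$ in \eqref{eq: quotient}.
The output would then approximate the density proportional to $p^2/q$.
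The results below show that this is what happens, once $v$ is constrained to be orthogonal to the mean-zero polynomials of low degree.

\begin{definition}[Over-Correction Factor]
The target is \emph{low-dimensional} if $r$ is a function of $x^{(1)},\dots,x^{(s)}$, where neither $s$ nor the function depends on $d$.
For an integer $m\ge0$, let $\mathcal C_m$ be the closed convex cone of functions $v\in L^2(q)$ of these coordinates with $v\ge0$ and $\Pi_mv=0$.
The \emph{over-correction factor} of order $m$ is
\[
v_m:=\argmin_{v\in\mathcal C_m}\|v-r\|.
\]
\end{definition}

\noindent
The function $v_m$ does not depend on $d$.
It equals $r-\Pi_mr$ whenever this is non-negative.
In particular $v_m=r$ if $p$ and $q$ have the same moments up to order $m$, which is always so for $m=0$.

\begin{proposition}\label{prop: factor}
For a low-dimensional target, $\|v_m\|\ge1$, and equality holds only if $r$ is almost everywhere a polynomial of degree at most $m$.
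Hence $\|v_m\|>1$ for every $m$ if $\inf q/p>0$ and $p\ne q$.
\end{proposition}

The first theorem detects the bias through the integrand $q/p$, whose true expectation is $p(q/p)=1$.

\begin{theorem}[Lower Bound for All Kernels]\label{thm: all kernels}
Let the target be low-dimensional, let $m\ge0$ be an integer, and suppose that $\log n/\log d\to\kappa\in(m,m+1)$.
For each $\varepsilon>0$, with probability tending to one, the following hold simultaneously for all $k\in\mathcal K$:
\begin{enumerate}
\item[(i)] $\pi_n(q/p)\le\|v_m\|^{-1}+\varepsilon$;
\item[(ii)] if $p$ and $q$ have the same moments up to order $m$, then $|w^*-w[r]|_1\le\varepsilon$.
\end{enumerate}
\end{theorem}

\noindent
If $r$ is continuous and $\|v_m\|>1$, then (i) also gives a non-vanishing error for the bounded continuous integrand $\min(q/p,M)$ with $M$ large.
So the marginal of $\pi_n$ on the first $s$ coordinates does not converge weakly to that of $p$.
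Because the statement is simultaneous over $\mathcal K$, it covers the median heuristic, arbitrarily flat kernels, and kernels chosen with full knowledge of $p$.

For the recommended kernel, the limit can be identified without any moment matching.

\begin{theorem}[Exact Limit]\label{thm: limit}
Let $k$ be the fixed kernel \eqref{eq: imq}, and let the target be low-dimensional with $r\in L^4(q)$.
Let $m\ge0$ be an integer with $n=o(d^{m+1+\beta})$ and, if $m\ge1$, with $d^{m+\beta}=o(n)$.
Then $|w^*-w[v_m]|_1=\oP$ and, for any uniformly bounded sequence of measurable functions $f$,
\[
\pi_n(f)=\frac{\int fv_m\dd p}{\int v_m\dd p}+\oP .
\]
\end{theorem}

\begin{remark}[Related Work]
Analyses of Stein importance sampling \citep{liu2017,hodgkinson2020,riabiz2022,wang2023}, and of positively weighted kernel quadrature \citep{hayakawa2026}, show that the minimised discrepancy is small.
They do not describe the minimiser as $d\to\infty$, and we know of no earlier such description for the gradient-free algorithm.

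The closest techniques come from kernel regression.
\citet{elkaroui2010} and \citet{ghorbani2021} showed that a high-dimensional kernel matrix behaves as a low-degree polynomial part plus a multiple of the identity.
The latter deduced that regression on the sphere with $n=d^\kappa$, for non-integer $\kappa$, fits a polynomial of degree $\lfloor\kappa\rfloor$; \citet{misiakiewicz2022} treats integer $\kappa$.
\citet{donhauser2021} proved a polynomial barrier for Gaussian data under several bandwidth scalings.
We borrow this decomposition, and one estimate of \citet{ghorbani2021}.
The use of hypercontractivity to find positive cubature rules on random nodes appears in \citet{hayakawa2022}.
The additional work here is to handle Stein kernels and the constraint $w\ge0$, uniformly over $\mathcal K$.
The conclusion also differs: regression discards the high-degree part of its target, whereas this algorithm applies the high-degree part of $r$ a second time.
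\end{remark}

\section{Implementation Detail}
\label{sec: implementation}

A user might respond to the bias by increasing $n$ (\Cref{subsec: n}), tuning the kernel (\Cref{subsec: k}) or altering the objective (\Cref{subsec: remedy}).

\subsection{Choice of $n$}
\label{subsec: n}

The next result applies to every low-dimensional target, other than $q$ itself, that satisfies the hypotheses of \citet[Theorem 3]{fisher2022}.

\begin{theorem}[Consistency Criterion]\label{thm: criterion}
Let $k$ be the fixed kernel \eqref{eq: imq}.
Let the target be low-dimensional and continuous, with $\inf q/p>0$ and $p\neq q$, and suppose that $\log n=o(d)$.
Then $\pi_n(f)=p(f)+\oP$ for every bounded continuous function $f$ of the first $s$ coordinates if and only if $\log n/\log d\to\infty$.
\end{theorem}

\subsection{Choice of $k$}
\label{subsec: k}

To quantify the error we allow $r$ to depend on all $d$ coordinates.
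Let
\[
\mathrm R_{n,d}(k):=\sup_{p,f}\ \E|\pi_n(f)-p(f)|,
\]
where $p$ ranges over densities for which $r$ is $1$-Lipschitz with $1/2\le r\le3/2$, and $f$ ranges over $1$-Lipschitz functions with $|f|\le1$.
The same notation is used for a \emph{selection rule} $\hat k$, meaning a measurable choice of an element of $\mathcal K$ that may depend on the sample, on $p$ and on $f$.

\begin{theorem}[Sharp Worst-Case Error]\label{thm: rate}
There is an absolute constant $c>0$ such that the following hold with $n=\lceil d^\kappa\rceil$.
\begin{enumerate}
\item[(i)] For the fixed kernel \eqref{eq: imq} and every $\kappa>0$,
\[
\frac{c}{1+\kappa}\le\liminf_{d\to\infty}\mathrm R_{n,d}(k)\le\limsup_{d\to\infty}\mathrm R_{n,d}(k)\le\frac{11}{1+\kappa}.
\]
\item[(ii)] For every non-integer $\kappa>0$,
$\displaystyle\ \liminf_{d\to\infty}\ \inf_{\hat k}\mathrm R_{n,d}(\hat k)\ge\frac{c}{1+\kappa}$.
\end{enumerate}
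\end{theorem}

\noindent
For comparison, the error of the weights $w[1]$ is at most $2|\langle r,f-p(f)\rangle_n|$.
Over the same class, this has expectation at most $3/\sqrt n$ for all $n$ and $d$.
For $\kappa\ge1$, optimising the weights therefore replaces an error of order $n^{-1/2}$ with one of order $\log d/\log n$.

\subsection{Avoiding Over-Correction}
\label{subsec: remedy}

By \citet[Proposition 9]{fisher2022}, $\mathrm D_{p,q}(\pi)$ is the product of $\pi(q/p)$ and a canonical kernel Stein discrepancy with target $q$.
\Cref{thm: all kernels} shows that the optimiser reduces the first factor below its correct value.
This suggests dividing that factor out, in the same way that the ratios $q/p$ are normalised in the particle update of \citet{han2018}.

\begin{proposition}[Self-Normalised Objective]\label{prop: remedy}
Let $w^\circ$ minimise $\mathrm D_{p,q}(\pi)/\pi(q/p)$ over distributions $\pi=\sum_iw_i\delta(x_i)$, for any sequence of targets with $\sup_d\|r\|<\infty$.
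If $k\in\mathcal K$ is fixed and $\log n=o(d)$, then $|w^\circ-w[1]|_1=\oP$.
The same holds uniformly over $k\in\mathcal K$ if $\log n/\log d$ tends to a finite non-integer limit.
\end{proposition}

\paragraph{Summary of Recommendations}
In high dimension the self-normalised objective is the safer choice.
It is again a quadratic programme, and needs neither derivatives of $p$ nor its normalising constant.
\Cref{prop: remedy} shows that it agrees with classical importance sampling to first order; it does not show an improvement on it.
When the original objective is used with a normalised $p$, a value of $\pi_n(q/p)$ well below one is a sign of over-correction.

\section{Applications}
\label{sec: applications}

The first example makes the limit explicit.
The second shows that the cost can be exponential when $r$ is not uniformly Lipschitz.

\subsection{A Gaussian Target}

Let the first coordinate of $p$ have law $\mathcal N(\theta,\rho)$ with $0<\rho\le1$, and let the others be independent standard Gaussians.
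For $\rho<1$ the condition $\inf q/p>0$ holds.
By \Cref{thm: limit} with $m=0$, if the kernel \eqref{eq: imq} is fixed and $n=o(d^{1+\beta})$, the first marginal of $\pi_n$ converges weakly in probability to
\[
\mathcal N\Big(\frac{2\theta}{2-\rho},\frac{\rho}{2-\rho}\Big).
\]
For a pure shift, $\rho=1$, the estimated mean tends to $2\theta$.
It is then exactly as far from the truth as the mean of the unweighted sample.
With the default $\beta=1/2$, this occurs for all $n=o(d^{3/2})$ with $n\to\infty$.

\subsection{An Exponential Separation}

For $d\ge2$, consider
\begin{equation}
p(x)=q(x)\Big\{1+\tfrac12\cos\big(x^{(1)}\big)\sin\big(x^{(2)}+\dots+x^{(d)}\big)\Big\},\qquad f(x)=\cos^2\big(x^{(1)}\big). \label{eq: example}
\end{equation}
This target is analytic and satisfies $1/2\le p/q\le3/2$, so the algorithm is consistent for it in each fixed dimension when \eqref{eq: imq} is used.
Its first marginal is that of $q$.
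Hence even the unweighted sample estimates $p(f)$ with error $O(n^{-1/2})$, uniformly in $d$.

\begin{theorem}[Exponential Lower Bound]\label{thm: exponential}
Let $k\in\mathcal K$ be fixed and let $\varepsilon>0$.
There exist $c>0$ and $n_0$, depending only on $k$ and $\varepsilon$, such that for $p$ and $f$ in \eqref{eq: example},
\[
\Prob\Big(\pi_n(f)-p(f)>\frac1{100}\Big)\ge1-\varepsilon\qquad\text{whenever }n_0\le n\le e^{cd}.
\]
\end{theorem}

\section{Conclusion}
\label{sec: conclusion}

Bounded importance weights make classical importance sampling insensitive to dimension, but they do not do the same for gradient-free Stein importance sampling.
With a standard Gaussian proposal and a fixed inverse multi-quadric kernel, the sample size needed for consistency is super-polynomial for every non-trivial, continuous, low-dimensional target with bounded ratio.
It is at least exponential for the target \eqref{eq: example}.

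The results have several limitations.
They are asymptotic, so they do not conflict with the gains reported in small dimension, and we have not estimated the dimension at which the bias becomes visible.
The proposal is standard Gaussian, and in our examples it is not required to be the Laplace approximation of the target.
The statements that are uniform over kernels exclude integer $\kappa$, the exponential bound is proved only for fixed kernels, and \Cref{thm: limit} omits the critical scalings $n\asymp d^{m+\beta}$ with $m\ge1$.
These cases remain open, as does the behaviour of non-radial kernels.

\appendix

\section{Proofs}
\label{sec: proofs}

Constants $c,C>0$ may change from line to line, and never depend on $d$, $n$ or $t$.
We use three standard facts about $q$; see \citet{janson1997} for the last two.
\begin{enumerate}
\item[(F1)] $\Prob(|\chi^2_d/d-1|>\eta)\le2e^{-d\eta^2/8}$ for $0<\eta\le1$.
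\item[(F2)] On polynomials of bounded degree, any two of the norms $L^a(q)$, $1\le a<\infty$, are equivalent, with constants independent of $d$ (hypercontractivity).
\item[(F3)] The Hermite polynomials $e^{-\Delta/2}x^\nu$, $\nu\in\mathbb N_0^d$, are an orthogonal basis of $L^2(q)$ with squared norms $\nu!$. They are eigenfunctions of $\mathcal A:=-\Delta+x\cdot\nabla$ with eigenvalues $|\nu|_1$. Hence a mean-zero $\Lambda$-Lipschitz function $g$ satisfies $\|g-\Pi_mg\|\le\Lambda/\sqrt{m+1}$.
\end{enumerate}

Differentiation gives $k_q=\int g_t\dd\mu(t)$, where
\begin{equation}
g_t(x,y)=\big[x\cdot y+2td-(2t+4t^2)|x-y|^2\big]e^{-t|x-y|^2} \label{eq: gt}
\end{equation}
is the Stein kernel of $e^{-t|x-y|^2}$.
It is positive semi-definite and satisfies $\int g_t(x,\cdot)\dd q=0$.
Let $G_t$ be its Gram matrix on the sample and $T_t$ its integral operator on $L^2(q)$, so that $K=\int G_t\dd\mu$.
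Put $T:=\int T_t\dd\mu$, $\mathcal E_t(v):=\langle v,T_tv\rangle$ and $\mathcal E(v):=\langle v,Tv\rangle$.
For $\omega\sim\mathcal N(0,2tI_d)$ we have $e^{-t|x-y|^2}=\E e^{\mathrm i\omega\cdot(x-y)}$, and therefore
\begin{equation}
\mathcal E_t(v)=\E|\Phi_v(\omega)|^2,\qquad\Phi_v(\omega):=\int(\mathrm i\omega-x)e^{\mathrm i\omega\cdot x}v(x)\dd q(x). \label{eq: fourier}
\end{equation}
For non-zero $u,v\in[0,\infty)^n$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}
|w[v]-w[u]|_1\le\frac{2\|v-u\|_n\|r\|_n}{\langle u,r\rangle_n}. \label{eq: weights}
\end{equation}

\begin{proof}[Proof of \Cref{prop: factor}]
All functions in this proof depend on the first $s$ coordinates.
Projection onto a convex cone gives $\langle r,v_m\rangle=\|v_m\|^2$, and $\langle r-v_m,u\rangle\le0$ for $u\in\mathcal C_m$.
Taking $u=1$ gives $1\le\langle v_m,1\rangle\le\|v_m\|$, so $\|v_m\|=1$ forces $v_m=1$.
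In that case, let $h$ be bounded and orthogonal to all polynomials of degree at most $m$.
Then $1\pm\varepsilon h\in\mathcal C_m$ for small $\varepsilon$, whence $\langle r,h\rangle=0$.

Bounded functions are dense in $L^2$, so any finite linearly independent family of polynomials has a biorthogonal family of bounded functions.
Truncating a function and then correcting its moments with this family shows that the functions $h$ above are dense in the orthogonal complement of the polynomials of degree at most $m$.
Thus $r$ is such a polynomial.
A bounded polynomial is constant, which gives the last claim.
\end{proof}

The proof of \Cref{thm: all kernels} rests on two propositions.
The first treats the narrow components of the kernel.
From now on let
\[
L:=\log(nd),\qquad\tau:=4L/d,\qquad\eta:=(L/d)^{1/3},
\]
and let $\Omega$ be the event that $\big||x_i|^2/d-1\big|\le\eta$ for all $i$ and $|x_i-x_j|^2\ge d$ for all $i\ne j$.

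\begin{proposition}\label{prop: narrow}
Suppose that $\log n=o(d)$.
Then $\Prob(\Omega)\to1$ and, for large $d$ and all $t\ge\tau$,
\[
\Big\|\frac{G_t}{d(1+2t)}-I\Big\|_\op\le\eta+32ne^{-2L}\ \text{ on }\Omega,\qquad\|T_t\|_\op\le Cd(1+2t)e^{-2L}.
\]
\end{proposition}
\begin{proof}
By (F1), $\Prob(\Omega^c)\le2ne^{-d\eta^2/8}+n^2e^{-d/32}$, which tends to zero since $d\eta^2/L\to\infty$.
On $\Omega$, the diagonal entries $(|x_i|^2+2td)/(d(1+2t))$ are within $\eta$ of one.
For $i\ne j$ we have $|x_i\cdot x_j|\le2d$ and $d\le|x_i-x_j|^2\le8d$, so by \eqref{eq: gt}
\[
\frac{|g_t(x_i,x_j)|}{d(1+2t)}\le32(1+t)e^{-td}\le32e^{-t(d-1)}\le32e^{-2L}.
\]
Summing along rows gives the first bound.
Next, $|g_t(x,y)|\le(|x||y|+2td+2+4t)e^{-t|x-y|^2/2}$ and $\iint e^{-2t|x-y|^2}\dd q\dd q=(1+8t)^{-d/2}$.
By Cauchy--Schwarz, the Hilbert--Schmidt norm of $T_t$ is at most $Cd(1+2t)(1+8t)^{-d/8}$.
Finally $(1+8\tau)^{-d/8}\le e^{-2L}$ once $8\tau\le1$.
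\end{proof}

The second proposition is the main estimate.
It produces one vector that nearly minimises the Rayleigh quotient of $G_t$ for every $t$ at once.

\begin{proposition}\label{prop: gram}
Suppose that $\log n/\log d\to\kappa\in(m,m+1)$, and set
\[
a_t:=d(1+2t)\,\Prob\big(\mathrm{Poisson}(2td)\ge m\big).
\]
Let $u\in\mathcal C_m$ be bounded, with $\inf u>0$, and let $0<\varepsilon<\frac12\inf u$.
With probability tending to one there is $\tilde u\in\R^n$ with $\max_i|\tilde u_i-u(x_i)|\le\varepsilon$ such that, for all $t>0$,
\[
G_t\succeq(1-\varepsilon)a_tI\qquad\text{and}\qquad\tilde u^\top G_t\tilde u\le(1+\varepsilon)a_t|\tilde u|^2 .
\]
\end{proposition}
\begin{proof}
We work on $\Omega$ and note that $L=O(\log d)$.
For $t\ge\tau$ the Poisson probability tends to one uniformly, so both claims follow from \Cref{prop: narrow}, whatever $\tilde u$ is.
Now let $t<\tau$.
All estimates below are uniform over such $t$.

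\medskip\noindent\textit{Step 1: Spherical decomposition.}
Let $N_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$ on the unit sphere.
It satisfies $N_\ell\ge\binom{d+\ell-2}{\ell}$, and $N_\ell=O(d^\ell)$ for fixed $\ell$.
For a basis $(Y_{\ell j})_j$ that is orthonormal under the uniform distribution, the Gegenbauer polynomial $Q_\ell$ is given by $Q_\ell(\theta\cdot\theta')=N_\ell^{-1}\sum_jY_{\ell j}(\theta)Y_{\ell j}(\theta')$, and $|Q_\ell|\le Q_\ell(1)=1$ on $[-1,1]$.
Gegenbauer's expansion of the exponential \citep[\S11.5]{watson1944} reads
\[
e^{z\theta\cdot\theta'}=\sum_{\ell\ge0}c_\ell(z)Q_\ell(\theta\cdot\theta'),\qquad c_\ell(z)=N_\ell\sum_{j\ge0}\frac{(z/2)^{\ell+2j}}{j!\,(d/2)_{\ell+j}},
\]
where $(\cdot)_j$ is the rising factorial.
Write $x=|x|\theta$ and $y=|y|\theta'$, and set
\begin{gather*}
\alpha=t|x|^2,\qquad\alpha'=t|y|^2,\qquad z=2\sqrt{\alpha\alpha'},\\
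b_1=1+4t+8t^2,\qquad b_0=2td-(2+4t)(\alpha+\alpha').
\end{gather*}
Then $g_t(x,y)=e^{-\alpha-\alpha'}(b_1\,x\cdot y+b_0)e^{z\theta\cdot\theta'}$, and so
\begin{equation}
g_t(x,y)=\sum_{\ell\ge0}\gamma_\ell\,Q_\ell(\theta\cdot\theta'),\qquad\gamma_\ell:=e^{-\alpha-\alpha'}\Big[\frac{b_1}{2t}\,z\,c_\ell'(z)+b_0\,c_\ell(z)\Big]. \label{eq: expansion}
\end{equation}
Each $\gamma_\ell$ is a positive semi-definite kernel in $(|x|,|y|)$, because it equals $N_\ell$ times the average of $g_t(|x|\theta,|y|\theta')Y_{\ell1}(\theta)Y_{\ell1}(\theta')$ over $\theta$ and $\theta'$.
Split \eqref{eq: expansion} into the part $g_t^{\rm lo}$ with $\ell\le m$ and the part $g_t^{\rm hi}$ with $\ell>m$.
Their Gram matrices $G_t^{\rm lo}$ and $G_t^{\rm hi}$ are positive semi-definite.

Let $W_\ell:=(Q_\ell(\theta_i\cdot\theta_j))_{i,j}$, where the $\theta_i=x_i/|x_i|$ are independent and uniform on the sphere.
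Proposition 3 of \citet{ghorbani2021} implies that $\E\|W_\ell-I\|_\op\to0$ if $\ell$ and $\delta>0$ are fixed and $n\le d^{\ell-\delta}$.
We apply this for $m<\ell<\ell_0:=2m+3$.
For the remaining degrees, the expected squared Frobenius norm of $W_\ell-I$ is $n(n-1)/N_\ell$, and
\[
\sum_{\ell\ge\ell_0}\frac{n^2}{N_\ell}\le n^2\sum_{\ell\ge\ell_0}\binom{d+\ell-2}{\ell}^{-1}=n^2\,\frac{d+\ell_0-2}{d-3}\binom{d+\ell_0-2}{\ell_0}^{-1}\to0 .
\]
Thus $\zeta:=\sup_{\ell>m}\|W_\ell-I\|_\op=\oP$, and $\zeta$ does not involve $t$.
Apply the Schur product theorem to the Gram matrix of $\gamma_\ell$ and the matrices $\zeta I\pm(W_\ell-I)$, and sum over $\ell>m$.
This gives
\begin{equation}
(1-\zeta)\operatorname{diag}(G_t^{\rm hi})\preceq G_t^{\rm hi}\preceq(1+\zeta)\operatorname{diag}(G_t^{\rm hi}). \label{eq: schur}
\end{equation}

\medskip\noindent\textit{Step 2: The diagonal.}
Write $F(z):=\sum_{\ell>m}c_\ell(z)=\sum_{j>m}\vartheta_jz^j/j!$.
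The $c_\ell$ have non-negative coefficients and sum to $e^z$, so $\vartheta_j\le1$.
Keeping only the leading term of $c_j$ gives
\[
\vartheta_j\ge\frac{j!\,N_j}{2^j(d/2)_j}\ge\prod_{i=0}^{j-1}\frac{d-1+i}{d+2i}\ge1-\frac{j^2}d .
\]
With $e_m(z):=\sum_{j\ge m}z^j/j!$, it follows that $0\le e_m(z)-F'(z)\le C(1+z)^2e_m(z)/d$.
Also $0\le F(z)\le zF'(z)$.
At $x=y=x_i$ we have $z=2t|x_i|^2=O(L)$, $b_0=O(L)$ and $b_1=1+o(1)$.
Therefore
\[
g_t^{\rm hi}(x_i,x_i)=e^{-z}\big[b_1|x_i|^2F'(z)+b_0F(z)\big]=(1+o(1))\,d\,e^{-z}e_m(z).
\]
The derivative of $\log(e^{-z}e_m(z))$ with respect to $\log z$ lies in $[0,m]$, and $z/(2td)=1+O(\eta)$.
Hence $g_t^{\rm hi}(x_i,x_i)=(1+o(1))a_t$.
With \eqref{eq: schur}, this gives $\|G_t^{\rm hi}/a_t-I\|_\op=\oP$ and proves the first claim.
Any admissible $\tilde u$ has $|\tilde u|^2\ge cn$, so it remains to find one with $\tilde u^\top G_t^{\rm lo}\tilde u=o(na_t)$.

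\medskip\noindent\textit{Step 3: A positive cubature rule.}
Fix an integer $J>m$, to be chosen in Step 4.
Let $V$ be the span of the functions $|x|^{2j}H(x)$, where $0\le j<J$ and $H$ is a homogeneous harmonic polynomial of degree at most $m$.
Then $\dim V=O(d^m)=o(n)$.

We first show that the projection of $u-q(u)$ onto $V$ tends to zero in $L^2(q)$.
Since $\Pi_mu=0$, by (F3) it suffices to show this for a single Hermite polynomial $e^{-\Delta/2}x^\nu$ in the first $s$ coordinates, of degree $\ell>m$.
The polynomial
\[
H_\nu(x):=\sum_{0\le j\le\ell/2}\frac{(-1)^j\,|x|^{2j}\,\Delta^jx^\nu}{2^j\,j!\,\prod_{i=1}^j(d+2\ell-2-2i)}
\]
is harmonic and homogeneous of degree $\ell$ \citep[Chapter 1]{dai2013}, so it is orthogonal to $V$.
Since $|x|^2/d\to1$ in $L^a(q)$ for every finite $a$, we have $\|H_\nu-e^{-\Delta/2}x^\nu\|\to0$, as required.

Expanding in an orthonormal basis of $V$ shows that the supremum of $|\langle u,f\rangle_n-\langle u,f\rangle|$ over the unit ball of $V$ has mean square at most $(\sup u)^2\dim V/n$.
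So the linear functional $\Lambda(f):=q(u)q(f)-\langle u,f\rangle_n$ has norm $\oP$ on $V$.
By symmetrisation and contraction \citep{ledoux1991}, the supremum of $|\langle|f|,1\rangle_n-q(|f|)|$ over the same ball has mean at most $4\sqrt{\dim V/n}$.
By (F2), $q(|f|)\ge c\|f\|$ on $V$.
Hence, with probability tending to one,
\[
|\Lambda(f)|\le\frac\varepsilon n\sum_{i=1}^n|f(x_i)|\qquad\text{for all }f\in V .
\]
The Hahn--Banach theorem in $(\R^n,|\cdot|_1)$ now gives $h\in[-\varepsilon,\varepsilon]^n$ with $\Lambda(f)=\langle h,f\rangle_n$ on $V$.
The vector $\tilde u:=u+h$ does not depend on $t$, and satisfies
\begin{equation}
\langle\tilde u,f\rangle_n=q(u)q(f)\qquad\text{for all }f\in V. \label{eq: cubature}
\end{equation}

\medskip\noindent\textit{Step 4: The low-degree part.}
From \eqref{eq: expansion},
\begin{align*}
g_t^{\rm lo}(x,y)&=\frac1t\sum_{\ell\le m}\Psi_\ell(\alpha,\alpha')\,(\alpha\alpha')^{\ell/2}Q_\ell(\theta\cdot\theta'),\\
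\Psi_\ell(\alpha,\alpha')&:=N_\ell\,e^{-\alpha-\alpha'}\sum_{j\ge0}\Big[\frac{b_1(\ell+2j)}2+tb_0\Big]\frac{(\alpha\alpha')^j}{j!\,(d/2)_{\ell+j}} .
\end{align*}
We have $(d/2)_{\ell+j}\ge(d/2)_\ell\,j!$, $N_\ell\le C(d/2)_\ell$ and $t^2d=o(1)$.
So $\Psi_\ell$ is entire, with $|\Psi_\ell(\alpha,\alpha')|\le Ce^{C(|\alpha|+|\alpha'|)}$ on $\mathbb C^2$.
Define $\tilde g_t$ by replacing each $\Psi_\ell$ with its Taylor polynomial of total degree $J-1$ at $(td,td)$.
Cauchy's estimates on unit polydiscs, with Taylor's theorem, give for all $x$ and $y$
\[
|g_t^{\rm lo}(x,y)-\tilde g_t(x,y)|\le C_J\,t^{-1}e^{C(\alpha+\alpha'+td)}\big(|\alpha-td|+|\alpha'-td|\big)^J .
\]
In this step only the constants written $C_J$ depend on $J$.
At pairs of sample points the right-hand side is at most
\[
\rho_t:=C_J\,t^{-1}e^{CL}(td\,\eta)^J .
\]
Its integral under $q\otimes q$ obeys a bound of the same form.
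This follows from Cauchy--Schwarz, since $\int e^{C\alpha}\dd q=(1-2Ct)^{-d/2}\le e^{8CL}$ for large $d$, $\int|\alpha-td|^{2J}\dd q\le C_J(t\sqrt d)^{2J}$, and $d^{-1/2}\le\eta$.

The kernel $\tilde g_t$ is a finite sum of products of an element of $V$ in $x$ and an element of $V$ in $y$.
So \eqref{eq: cubature} gives
\[
n^{-2}\sum_{i,j}\tilde u_i\tilde u_j\tilde g_t(x_i,x_j)=q(u)^2\iint\tilde g_t\dd q\dd q .
\]
Moreover $\iint g_t^{\rm lo}\dd q\dd q=\iint g_t\dd q\dd q=0$, because both kernels have spherical average $\gamma_0$.
It follows that $\tilde u^\top G_t^{\rm lo}\tilde u\le Cn^2\rho_t$.
Since $td\le4L$, we also have $a_t\ge de^{-8L}(2td)^m/m!$, and therefore
\[
\frac{\tilde u^\top G_t^{\rm lo}\tilde u}{na_t}\le C_J\,e^{CL}(td)^{J-m-1}\eta^J\le C_J\,e^{CL}(4L\eta)^J .
\]
Here $e^{CL}$ is bounded by a power of $d$ that does not depend on $J$, and $4L\eta\le d^{-1/4}$ for large $d$.
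A sufficiently large $J$ makes the bound tend to zero.
\end{proof}

\begin{proof}[Proof of \Cref{thm: all kernels}]
Truncate $v_m$, correct its moments with bounded functions as in the proof of \Cref{prop: factor}, and add a small positive constant.
This gives bounded functions $u\in\mathcal C_m$ with $\inf u>0$ that are arbitrarily close to $v_m$ in $L^2(q)$.
For these, $\langle u,r\rangle/\|u\|$ is arbitrarily close to $\|v_m\|$.

Apply \Cref{prop: gram} to such a $u$, with a small $\varepsilon'$ in place of $\varepsilon$.
On the resulting event, take any $k\in\mathcal K$ and integrate both inequalities against $\mu$.
If $v$ solves \eqref{eq: quotient}, comparing it with $\tilde u$ and cancelling $\int a_t\dd\mu\in(0,\infty)$ gives
\[
(1-\varepsilon')\frac{\|v\|_n^2}{\langle v,r\rangle_n^2}\le(1+\varepsilon')\frac{\|\tilde u\|_n^2}{\langle\tilde u,r\rangle_n^2}.
\]
The right-hand side does not involve $k$.
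Apply the law of large numbers, then let $\varepsilon'\to0$ and $u\to v_m$.
This yields
\begin{equation}
\frac{\langle v,r\rangle_n}{\|v\|_n}\ge\|v_m\|-\oP,\qquad\text{uniformly over }k\in\mathcal K. \label{eq: angle}
\end{equation}
Part (i) follows, because $\pi_n(q/p)=\langle v,1\rangle_n/\langle v,r\rangle_n\le\|v\|_n/\langle v,r\rangle_n$.

In part (ii) we have $\|v_m\|=\|r\|=\|r\|_n+\oP$.
Scale $v$ so that $\|v\|_n=\|r\|_n$.
Then \eqref{eq: angle} gives $\|v-r\|_n=\oP$ uniformly over $\mathcal K$, and \eqref{eq: weights} completes the proof.
\end{proof}

For a fixed kernel, two further propositions are needed.
The first replaces the random programme with a deterministic one.
Let $a:=d\int(1+2t)\dd\mu$ and $\lambda:=n/a$, so that $\lambda\asymp n/d$, and define
\[
v^*:=\argmin\big\{\|v-r\|^2+\lambda\mathcal E(v):v\in L^2(q),\ v\ge0\big\}.
\]
The objective is continuous and strongly convex, so $v^*$ exists, is unique, and satisfies $v^*=\max(r-\lambda Tv^*,0)$ almost everywhere.
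Taking the inner product with $v^*$, and using $T1=0$, we obtain
\begin{equation}
\langle v^*,r\rangle=\|v^*\|^2+\lambda\mathcal E(v^*)=\max_{u\ge0}\big\{2\langle u,r\rangle-\|u\|^2-\lambda\mathcal E(u)\big\}\ge1 . \label{eq: value}
\end{equation}
In particular $\|v^*\|\le\|r\|$ and $\lambda\mathcal E(v^*)\le\|r\|^2$.
The optimality condition $\langle v^*-r+\lambda Tv^*,1-v^*\rangle\ge0$ also gives
\begin{equation}
\|v^*-1\|^2\le\langle r-1,v^*-1\rangle. \label{eq: near one}
\end{equation}

\begin{proposition}\label{prop: equivalent}
Let $k\in\mathcal K$ be fixed, let $\log n=o(d)$, and consider any sequence of targets with $\sup_d\int r^4\dd q<\infty$.
Then $w^*=w[\hat v]$ for a vector $\hat v$ with $\|\hat v-v^*\|_n=\oP$.
For any uniformly bounded sequence of measurable functions $f$,
\[
\pi_n(f)=\frac{\langle v^*,rf\rangle}{\langle v^*,r\rangle}+\oP .
\]
\end{proposition}
\begin{proof}
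Split $k_q=k^0+k^1$, where $k^0:=\int_{t<\tau}g_t\dd\mu$, and split $K$ and $T$ in the same way.
Since $\mu$ is fixed and $\tau\to0$, we have $\mu_0:=\mu((0,\tau))\to0$.
By \Cref{prop: narrow}, $\|K^1/a-I\|_\op=o(1)$ on $\Omega$, and $\lambda\|T^1\|_\op=o(1)$.

On $\Omega$ and for large $d$, we have $K\succeq(a/2)I$.
Let $\hat v$ minimise $\langle v,Kv\rangle_n/a-2\langle v,r\rangle_n$ over $[0,\infty)^n$.
Optimising along rays shows that $\hat v$ solves \eqref{eq: quotient}, so $w^*=w[\hat v]$.
It also shows that $\langle\hat v,K\hat v\rangle_n/a=\langle\hat v,r\rangle_n$, whence $\|\hat v\|_n\le2\|r\|_n$.

Let $\phi$ be the canonical feature map of $k^0$, with values in its reproducing kernel Hilbert space $\mathcal H$.
Put $M(v):=n^{-1}\sum_iv_i\phi(x_i)$ and $M^*:=\int v^*\phi\dd q$.
Put also $\hat e:=(K^1/a-I)\hat v$ and $e^*:=\lambda T^1v^*$, both of which are $\oP$ in $\|\cdot\|_n$.
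The optimality conditions for $\hat v$ and for $v^*$ hold at each sample point, almost surely, and they imply
\begin{align*}
\big\langle\hat v+\hat e-r+\lambda\langle\phi,M(\hat v)\rangle_{\mathcal H},\ v^*-\hat v\big\rangle_n&\ge0,\\
\big\langle v^*+e^*-r+\lambda\langle\phi,M^*\rangle_{\mathcal H},\ \hat v-v^*\big\rangle_n&\ge0 .
\end{align*}
Adding these, and using $\langle X,Y-X\rangle_{\mathcal H}\le\|Y\|_{\mathcal H}^2/4$, gives
\begin{align*}
\|\hat v-v^*\|_n^2&\le\langle\hat e-e^*,v^*-\hat v\rangle_n+\lambda\langle M(\hat v)-M^*,M(v^*)-M(\hat v)\rangle_{\mathcal H}\\
&\le\oP+\frac\lambda4\|M(v^*)-M^*\|_{\mathcal H}^2 .
\end{align*}
On $\Omega$ we have $M(v^*)=M(v^*1_B)$, where $B:=\{x:|x|^2\le2d\}$.
By \eqref{eq: gt}, $\|\phi(x)\|_{\mathcal H}^2\le\mu_0(|x|^2+d)$ for large $d$.
As an estimator of $M^*$, the independent average $M(v^*1_B)$ therefore has variance at most $3d\mu_0\|v^*\|^2/n$.
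Its squared bias is at most $\|v^*\|^2\int_{B^c}(|x|^2+d)\dd q=O(e^{-cd})$.
Since $\lambda\le n/d$, both tend to zero after multiplication by $\lambda$.
This proves the first claim.

The functions $v^*rf$ are bounded in $L^{4/3}(q)$, hence uniformly integrable, so the weak law of large numbers applies to them along the sequence.
The second claim now follows from \eqref{eq: weights} and $\langle v^*,r\rangle\ge1$.
\end{proof}

The second proposition locates the critical exponents.

\begin{proposition}\label{prop: spectrum}
Let $k$ be the fixed kernel \eqref{eq: imq}.
\begin{enumerate}
\item[(a)] If $v\in\mathcal C_m$ does not depend on $d$, then $\mathcal E(v)=O(d^{-m-\beta})$.
\item[(b)] For fixed $m\ge1$, large $d$ and all $v\in L^2(q)$,
$\ \|\Pi_mv\|^2\le C\big(d^{m-1+\beta}\mathcal E(v)+\|v\|^2/d\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textit{(a)}
Write $\omega=(\omega',\omega'')\in\R^s\times\R^{d-s}$.
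Integrating out the last $d-s$ coordinates in \eqref{eq: fourier} gives $\Phi_v(\omega)=e^{-|\omega''|^2/2}(\varphi(\omega'),0)$, where $\varphi$ is the same transform in dimension $s$.
The function $\varphi$ is smooth and $|\varphi(\omega')|\le C(1+|\omega'|)$.
Its Taylor term of degree $j$ at the origin is $\frac1{j!}\int v\,(\nabla-x)(\mathrm i\omega'\cdot x)^j\dd q$.
This vanishes for $j<m$, because $v$ is then integrated against mean-zero polynomials of degree at most $m$.
So $|\varphi(\omega')|^2\le C(|\omega'|^{2m}+|\omega'|^{2m+2})$, and
\[
\mathcal E(v)\le C\int_0^\infty(t^m+t^{m+1})(1+4t)^{-(d-s)/2}\,t^{\beta-1}\dd t=O(d^{-m-\beta}).
\]

\textit{(b)}
Since $\mu([1/d,2/d])\ge cd^{-\beta}$, there is $t\in[1/d,2/d]$ with $\mathcal E_t(v)\le Cd^\beta\mathcal E(v)$.
Let $P$ be a mean-zero polynomial of degree at most $m$ with $\|P\|=1$, and let $U:=\mathcal A^{-1}P$.
By (F3), $\int|\nabla U|^2\dd q=\langle U,P\rangle\le1$.
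Define $\chi(x):=e^{-t(|x|^2-d)}$ and $h:=-\chi\nabla U$, so that
\[
\nabla\cdot h-x\cdot h=\chi\,(P+2t\,x\cdot\nabla U).
\]
In $L^4(q)$ we have $\chi-1=O(d^{-1/2})$ and, by (F2), $P=O(1)$ and $x\cdot\nabla U=O(d^{1/2})$.
Hence $\|\nabla\cdot h-x\cdot h-P\|\le Cd^{-1/2}$.
Let $\mathcal H_t$ be the reproducing kernel Hilbert space of $e^{-t|x-y|^2}$.
The reproducing property gives
\[
|\langle v,\nabla\cdot h-x\cdot h\rangle|\le\|h\|_{\mathcal H_t^d}\,\mathcal E_t(v)^{1/2}.
\]
It therefore suffices to prove that $\|h\|^2_{\mathcal H_t^d}\le Cd^{m-1}$.

For a polynomial, put $\|\sum_\nu b_\nu x^\nu\|_*^2:=\sum_\nu\nu!\,b_\nu^2$.
Expanding $e^{2tx\cdot y}$ in monomials shows that a polynomial $R$ with homogeneous parts $R_j$ satisfies
\[
\|e^{-t|x|^2}R\|_{\mathcal H_t}^2=\sum_j(2t)^{-j}\|R_j\|_*^2 .
\]
Suppose that $R$ has degree at most $m-1$.
By (F3), $R=e^{-\Delta/2}\tilde R$ with $\|\tilde R\|_*=\|R\|$.
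On polynomials $S$ of degree at most $m$, the Laplacian lowers the degree by two and satisfies $\|\Delta S\|_*^2\le d\sum_i\|\partial_i^2S\|_*^2\le dm^2\|S\|_*^2$.
Thus $\|R_j\|_*^2\le Cd^{(m-1-j)/2}\|R\|^2$, and $\|e^{-t|x|^2}R\|^2_{\mathcal H_t}\le Cd^{m-1}\|R\|^2$.
Summing over $R=\partial_iU$, and using $e^{td}\le e^2$, gives the required bound.
\end{proof}

\noindent
Since $\lambda\mathcal E(v^*)\le\|r\|^2$ and $\lambda\asymp n/d$, part (b) yields, for the kernel \eqref{eq: imq} and $m\ge1$,
\begin{equation}
\|\Pi_mv^*\|^2\le C\|r\|^2\Big(\frac{d^{m+\beta}}n+\frac1d\Big). \label{eq: moments}
\end{equation}

\begin{proof}[Proof of \Cref{thm: limit}]
By \Cref{prop: equivalent} and \eqref{eq: weights}, it suffices to show that $\|v^*-v_m\|\to0$.
Let $\bar v$ be the conditional expectation of $v^*$ under $q$, given the first $s$ coordinates.
By \Cref{prop: spectrum}(a), $\lambda\mathcal E(v_m)=O(n/d^{m+1+\beta})\to0$.
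The optimality of $v^*$ then gives
\begin{equation}
\|v^*-\bar v\|^2+\|\bar v-r\|^2=\|v^*-r\|^2\le\|v_m-r\|^2+o(1). \label{eq: pythagoras}
\end{equation}
The functions $\bar v$ form a bounded non-negative sequence in the fixed space $L^2(\mathcal N(0,I_s))$.
By \eqref{eq: moments}, or trivially if $m=0$, we have $\|\Pi_m\bar v\|\le\|\Pi_mv^*\|\to0$.
Every weak limit point of $\bar v$ therefore lies in $\mathcal C_m$.
By \eqref{eq: pythagoras} it is at least as close to $r$ as $v_m$ is, so it equals $v_m$.
Using \eqref{eq: pythagoras} again, $\|\bar v-r\|\to\|v_m-r\|$ and $\|v^*-\bar v\|\to0$.
Weak convergence together with convergence of norms gives $\|\bar v-v_m\|\to0$.
\end{proof}

\begin{proof}[Proof of \Cref{thm: criterion}]
Suppose that $\log n/\log d\to\infty$.
By \eqref{eq: moments}, $\|\Pi_mv^*\|\to0$ for every $m$.
So \eqref{eq: near one} gives
\[
\|v^*-1\|^2\le\|r-1-\Pi_mr\|\,\|v^*-1\|+o(1).
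\]
Letting $m\to\infty$ after $d\to\infty$ shows that $\|v^*-1\|\to0$.
Consistency follows from \Cref{prop: equivalent}.

Otherwise, there is an $m$ with $n\le d^{m+1}$ along a subsequence.
Taking $u=v_m$ in \eqref{eq: value} and using \Cref{prop: spectrum}(a) gives $\langle v^*,r\rangle\ge\|v_m\|^2-o(1)$.
For any bounded $f$ with $0\le f\le1/r$, \Cref{prop: equivalent} and \eqref{eq: value} then give
\begin{equation}
\pi_n(f)\le\frac{\|v^*\|}{\langle v^*,r\rangle}+\oP\le\langle v^*,r\rangle^{-1/2}+\oP\le\|v_m\|^{-1}+\oP . \label{eq: fixed lower}
\end{equation}
By \Cref{prop: factor}, $\|v_m\|^{-1}<1$.
The continuous function $f=\min(1/r,M)$ has $p(f)>\|v_m\|^{-1}$ for large $M$, so consistency fails.
\end{proof}

\begin{proof}[Proof of \Cref{thm: rate}]
\textit{Upper bound.}
Take any admissible sequence of pairs $(p,f)$.
Let $m$ be the largest positive integer with $m+\beta<\kappa$, or $m=0$ if there is none.
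Then $m+1\ge\max(1,\kappa-1)\ge(1+\kappa)/3$, and $\|\Pi_mv^*\|\to0$ by \eqref{eq: moments}.
By (F3), every mean-zero $\Lambda$-Lipschitz function $g$ satisfies
\[
|\langle g,v^*-1\rangle|\le\Lambda\Big(\frac{\|v^*-1\|}{\sqrt{m+1}}+\|\Pi_mv^*\|\Big).
\]
With $g=r-1$, this and \eqref{eq: near one} give $\|v^*-1\|\le(m+1)^{-1/2}+o(1)$.
Now take $g=(f-p(f))r$, which has mean zero and is $\frac72$-Lipschitz.
\Cref{prop: equivalent} and $\langle v^*,r\rangle\ge1$ give
\[
|\pi_n(f)-p(f)|\le\frac{7}{2(m+1)}+\oP\le\frac{11}{1+\kappa}+\oP .
\]
The left-hand side is at most $2$, so the bound passes to expectations.

\medskip\noindent\textit{Lower bounds.}
Now let $m=\lfloor\kappa\rfloor$ and $j=m+1$.
Let $\psi(y)\propto H_j(y)e^{-y^2/2}$ be the $j$th Hermite function, where $H_j$ is the orthogonal polynomial of degree $j$ for the weight $e^{-y^2}$, and $\int\psi^2\dd y=1$.
We use the classical facts
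\begin{gather*}
|\psi|\le1,\qquad\psi''=(y^2-2j-1)\psi,\qquad\int y^2\psi^2\dd y=j+\tfrac12,\\
\int\psi^2e^{-y^2}\dd y=\frac{\Gamma(j+1/2)}{\sqrt{2\pi}\,j!}\ge\frac c{\sqrt j};
\end{gather*}
see \citet[\S7.374 and \S8.95]{gradshteyn2007}.
The function $W:=(\psi')^2+(2j+1-y^2)\psi^2$ vanishes at infinity and has derivative $-2y\psi^2$.
So $W\le W(0)=\int|y|\psi^2\dd y\le(j+\frac12)^{1/2}$.
At a maximum of $|\psi'|$ we have $\psi''=0$, and hence $(\psi')^2=W$.
Thus $|\psi'|\le(j+\frac12)^{1/4}$ everywhere.
Define
\[
r(x):=1+\tfrac12\big(j+\tfrac12\big)^{-1/4}\psi\big(x^{(1)}\big),\qquad f:=\frac1{2r}.
\]
Since $\psi(y)e^{-y^2/2}\propto H_j(y)e^{-y^2}$, the function $p=rq$ is a density with the same moments as $q$ up to order $m$.
Hence $v_m=r$, and $\|v_m\|^2\ge1+c/j$.
The ratio $r$ is $\frac12$-Lipschitz with values in $[\frac12,\frac32]$, so $f$ is $1$-Lipschitz with $|f|\le1$, and $p(f)=\frac12$.

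For non-integer $\kappa$, \Cref{thm: all kernels}(i) gives
\[
p(f)-\pi_n(f)\ge\tfrac12\big(1-\|v_m\|^{-1}\big)-\oP\ge\frac c{1+\kappa}-\oP
\]
uniformly over $\mathcal K$, which proves (ii).
For the fixed kernel \eqref{eq: imq} and any $\kappa>0$, we have $n\le d^{m+1}$, and the same inequality follows from \eqref{eq: fixed lower} applied to $2f$.
\end{proof}

\begin{proof}[Proof of \Cref{prop: remedy}]
For the weights $w[v]$, the square of the new objective is $v^\top Kv/(n\langle v,1\rangle_n)^2$.
So $w^\circ=w[v]$, where $v$ solves \eqref{eq: quotient} with $r$ replaced by $1$.
For that problem $v^*=1$ and $v_m=1$.
After rescaling $v$, we therefore have $\|v-1\|_n=\oP$.
This follows from \Cref{prop: equivalent} for a fixed kernel, and from \eqref{eq: angle} uniformly over $\mathcal K$.
Finally apply \eqref{eq: weights} with $u=1$, noting that $\|r\|_n$ is bounded in probability and $\langle r,1\rangle_n=1+\oP$.
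\end{proof}

\begin{proof}[Proof of \Cref{thm: exponential}]
First suppose that $n\to\infty$ and $\log n=o(d)$.
The function $r-1$ is a combination of four exponentials $e^{\mathrm i\xi\cdot x}$ with $\xi\in\{-1,1\}^d$, with coefficients of modulus $1/8$.
For one such exponential, the transform in \eqref{eq: fourier} is $-\mathrm i\xi e^{-|\omega+\xi|^2/2}$.
Its mean square is
\[
d\,(1+4t)^{-d/2}e^{-d/(1+4t)}\le d\,(2e)^{-d/2},
\]
the maximum being attained at $1+4t=2$.
Since $\Phi_1=0$, it follows that
\[
\|v^*-r\|^2\le\lambda\mathcal E(r)\le n(2e)^{-d/2}\to0 .
\]
By \Cref{prop: equivalent}, $\pi_n(f)=q(fr^2)/q(r^2)+\oP$.
The conditional expectation of $r^2$ given $x^{(1)}$ converges uniformly to $1+f/8$, and $p(f)=q(f)$.
Therefore $\pi_n(f)-p(f)$ converges in probability to
\[
\frac{\operatorname{Var}_q(f)}{8+q(f)}\ge\frac{(1-e^{-4})^2}{72}>\frac1{100}.
\]
If the theorem were false, then for each $j\ge2$ its conclusion would fail for some pair $(n_j,d_j)$ with $j\le n_j\le e^{d_j/j}$.
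These pairs satisfy $n_j\to\infty$, $d_j\to\infty$ and $\log n_j=o(d_j)$, which contradicts the limit just established.
\end{proof}

\end{document}
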